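\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Ag}{\mathit{Ag}}
\newcommand{\Snd}{\mathit{Snd}}
\newcommand{\Rcv}{\mathit{Rcv}}
\newcommand{\capa}{\mathit{cap}}
\newcommand{\tp}{\mathit{tp}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\sys}[1]{\mathsf{#1}}
\newcommand{\bfe}[1]{\textbf{\emph{#1}}}

\title{Which Email Features Are Epistemically New?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sietsma and Apt showed that blind carbon copies (BCC) cannot be simulated by
ordinary messages if every message keeps its literal meaning. We study
simulation under arbitrary encodings. A mail system is a finite set of rules
saying who may forward an email, in which mode, and to how many recipients. One
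system simulates another if its states can be decoded so that all knowledge is
exactly preserved. For an infinite population of agents we characterize
simulability by a bisimulation-like condition on the rules, and show that it is
decidable. We assume here that in one of the two systems no forwardable email has
all its further circulation reserved to a single agent. It follows that, for such
a population, ordinary email simulates unforwardable messages, that email with and
without BCC are incomparable, and that no mail system simulates all others. For
the original model of Sietsma and Apt, with any finite number $n\geq 3$ of agents,
we give a single formula that rules out every encoding of BCC by ordinary messages.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

An email gives its readers more than its text. It tells them who else received it,
and it hands them evidence that they can pass on. Many features of mail programs
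regulate this evidence. A message may be unforwardable, or forwardable only a few
times, or only by its author. A blind carbon copy can be disclosed by its
recipient, while its sender cannot prove that he sent it.

Sietsma and Apt \cite{SA13} gave a semantics for the knowledge that results from
email exchanges, and used it to argue that BCC is a new form of communication.
They exhibited a formula about a message $m$ that is true when $m$ has an
undisclosed BCC recipient and false in every exchange without BCC. This comparison
reads the statement `$m$ was sent' in the same way on both sides. It does not tell
us whether BCC could be recovered from a less literal reading of ordinary emails.
Such readings can achieve a good deal.

\begin{example}\label{exa:parity}
Nora wants to send Omar a \emph{sealed} message, one that neither of them can
forward. Their mail program allows every message to be forwarded. So they set
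aside an infinite list of possible emails from Nora to Omar, and declare that the
sealed message counts as sent when an \emph{odd} number of these has been sent.

Nora and Omar always have common knowledge of whether it counts as sent. Pia may
be shown any number of emails from the list, but she can never be shown that there
is not one more. So she never learns whether the sealed message was sent. Nobody
has to follow a protocol for this to work: every exchange has a reading, and every
agent knows exactly what he would know if sealed messages existed.
\end{example}

Sealed messages thus add nothing to ordinary email, although a literal comparison
would declare them new. Does a more ingenious encoding dispose of BCC as well?
More generally, which features can be built from which? And is there a mail system
from which all the others can be built? These are the questions we answer.

\subsection{Contributions and plan of the paper}

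In Section~\ref{sec:prelim} we introduce mail systems. They are finite
descriptions of forwarding rights that can express all the features mentioned
above. The population of agents is infinite, so that there is always somebody new
to forward an email to. In Section~\ref{sec:sim} we define simulations. A
simulation is any decoding of states that preserves knowledge of all propositions.
It need not be monotone, computable or symmetric in the agents.

Section~\ref{sec:main} contains the Main Theorem. It says that a simulation exists
if and only if the rules of the two systems are related in a way that resembles
bisimilarity. Sealed messages can always be simulated as in
Example~\ref{exa:parity}, provided enough recipients can be addressed. For
forwardable messages, if any encoding works, then one works that represents
emails by single emails with the same participants. The theorem needs one
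assumption: in one of the two systems no forwardable email has all its further
circulation reserved to a single agent. Ordinary email satisfies it, with or
without BCC, so for these two systems the other one is arbitrary.

As consequences we determine exactly what ordinary email can simulate, and we show
that email with BCC and email without BCC are incomparable, that limits on the
length of forwarding chains form a strict hierarchy, and that there is no
universal mail system. The Main Theorem is proved in Section~\ref{sec:proof}. In
Section~\ref{sec:dec} we show that its condition can be checked in polynomial time
when the limits on the numbers of recipients are written in unary.

In Section~\ref{sec:bcc} we return to the exact model of \cite{SA13}, with
finitely many agents. For three or more agents we prove that no encoding simulates
BCC there by ordinary messages.

\subsection{Related work}

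The closest work is \cite{SA13}. We keep its synchronous delivery, its intact
forwards and its assumption that agents may send whatever the rules allow. Our
Lemma~\ref{lem:ck} adapts its analysis of common knowledge. Earlier, \cite{SvE11}
represented BCC by means of separate messages, and \cite{AWZ09} studied common
knowledge when facts are forwarded within prescribed groups. Parikh and Krasucki
\cite{PK92} compared forms of communication by the levels of knowledge of a given
fact that they can create. We are not aware of earlier results that compare
forwarding features under arbitrary encodings.

Our simulations are the surjective bounded morphisms of modal logic \cite{BRV01}.
Action emulation \cite{ERS12} is a related structural notion. It concerns updates
that have the same effect on a fixed vocabulary, whereas here the vocabulary may be
reinterpreted. In distributed computing, primitives are usually ranked by the
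failures that protocols built on them can tolerate; see \cite{Her91} for shared
objects and \cite{CFF05} for multicast. Our comparison involves no protocol, and
it requires ignorance to be preserved along with knowledge.

The use of parity to hide information is old; see for instance \cite{Cha88}.
Evidence that convinces but cannot be transferred is studied in cryptography
\cite{JSI96}. The condition in the Main Theorem is modelled on weak bisimulation
\cite{Mil89}, and we compute it by the usual successive refinement.

\section{Preliminaries}\label{sec:prelim}

\subsection{Mail systems}

Except in Section~\ref{sec:bcc}, the set $\Ag$ of agents is countably infinite. A
\bfe{group} is a finite non-empty set of agents.

A \bfe{mail system} $M$ consists of a finite set $Q$ of \bfe{modes}, a non-empty
subset of \bfe{initial} modes, and for each $q\in Q$
\begin{itemize}
\item a \bfe{capacity} $\capa(q)\in\{1,2,\dots\}\cup\{\infty\}$, the largest
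permitted number of recipients,
\item the set $\Snd(q)\subseteq Q$ of modes in which the sender may forward an
email of mode $q$,
\item the set $\Rcv(q)\subseteq Q$ of modes in which a recipient may forward it.
\end{itemize}
We assume that each mode is reachable from an initial one through $\Snd$ and
$\Rcv$.

A \bfe{type} is a triple $\tau=(q,i,G)$, where $G$ is a group, $i\in G$ and
$1\leq |G|-1\leq\capa(q)$. We call $i$ the \bfe{sender}, the other members of $G$
the \bfe{recipients}, and $A(\tau):=G$ the \bfe{audience}. The type is initial if
$q$ is. A type $\sigma=(q',j,H)$ is a \bfe{forward} of $\tau$, written
$\tau\to\sigma$, if
\[
j=i \text{ and } q'\in\Snd(q),\qquad\text{or}\qquad
j\in G\setminus\{i\}\text{ and } q'\in\Rcv(q).
\]
The audiences $G$ and $H$ may overlap in any way, so replies count as forwards.

A type is \bfe{live} if it has a forward, and \bfe{sealed} otherwise. This depends
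only on its mode. A type is \bfe{controlled} if it is live and all types reachable
from it in one or more $\to$-steps have one and the same sender.

\begin{example}\label{exa:systems}
The following table describes some mail systems. In each of them only the first
listed mode is initial; in $\sys{Hop}_d$ this is $h_d$.
\[
\begin{array}{l|l|c|c|c}
\text{system}&\text{mode}&\capa&\Snd&\Rcv\\ \hline
\sys{Plain}&p&\infty&\{p\}&\{p\}\\ \hline
\sys{Bcc}&\mathit{open}&\infty&\{\mathit{open},\mathit{blind}\}&\{\mathit{open}\}\\
&\mathit{blind}&1&\emptyset&\{\mathit{open}\}\\ \hline
\sys{Sealed}&z&\infty&\emptyset&\emptyset\\ \hline
\sys{Author}&o&\infty&\{o\}&\emptyset\\ \hline
\sys{Hop}_d&h_a\ (d\geq a\geq1)&\infty&\{h_{a-1}\}&\{h_{a-1}\}\\
&h_0&\infty&\emptyset&\emptyset\\ \hline
\sys{Cap}_r&p_r&r&\{p_r\}&\{p_r\}
\end{array}
\]
In $\sys{Bcc}$ a blind copy is an additional delivery of a message by its sender
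to one agent. Only these two see it, and only the recipient can forward it. Of the
systems in the table, only $\sys{Author}$ has controlled types.
\end{example}

\subsection{Emails and states}

\bfe{Notes} are natural numbers. An \bfe{email} is a sequence
$x=(\tau_0,l_0)\dots(\tau_r,l_r)$, where the $l_a$ are notes, $\tau_0$ is initial
and $\tau_0\to\dots\to\tau_r$. Its type is $\tp(x):=\tau_r$, and we apply to $x$
the terminology for $\tp(x)$. An email with one entry is a \bfe{root}. If $y$
extends $x$ by one entry, then $y$ is a forward of $x$ and $x$ is the \bfe{parent}
of $y$. We write $x\leq y$ if $x$ is a prefix of $y$. If $x<y$, we call $y$ a
\bfe{descendant} of $x$.

For a set $X$ of emails, $\dn X$ is the set of all emails that are prefixes of
members of $X$. We write $\dn x$ for $\dn\{x\}$. A \bfe{state} is a finite set $s$
of emails with $\dn s=s$. So unions and intersections of two states are states. An
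agent is \bfe{fresh} for a state if he is in the audience of none of its emails.

\section{Knowledge and simulations}\label{sec:sim}

For a state $s$ and a group $G$ let
\[
s|G:=\{x\in s\mid G\subseteq A(x)\},
\]
and let $s|i:=s|\{i\}$. Define $s\sim_i t$ iff $s|i=t|i$, and let $\sim_G$ be the
transitive closure of $\bigcup_{i\in G}\sim_i$. A \bfe{proposition} is a set $X$ of
states. We put
\[
C_GX:=\{s\mid t\in X\text{ for all }t\sim_G s\},\qquad K_iX:=C_{\{i\}}X .
\]

\begin{lemma}\label{lem:ck}
We have $s\sim_G t$ iff $s|G=t|G$. Hence $\dn(s|G)$ is the least state in the
$\sim_G$-class of $s$, and in $s$ the group $G$ has common knowledge that an email
$e$ was sent iff $s$ contains some $d\geq e$ with $G\subseteq A(d)$.
\end{lemma}
\begin{proof}
Each $\sim_i$ with $i\in G$ preserves $s|G$. Conversely, let $s|G=t|G$. If
$s\not\subseteq t$, some maximal email of $s$ lies outside $t$. Its audience misses
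some $i\in G$, so deleting it is a $\sim_i$-step. By repetition $s\sim_G s\cap t$,
and symmetrically $t\sim_G s\cap t$. The other claims follow.
\end{proof}

A \bfe{simulation} of $M'$ by $M$ is a map $\delta$ from the states of $M$
\emph{onto} the states of $M'$ such that for every agent $i$
\begin{description}
\item[(forth)] if $s\sim_i t$, then $\delta(s)\sim_i\delta(t)$,
\item[(back)] if $\delta(s)\sim_i t'$, then $t'=\delta(t)$ for some $t\sim_i s$.
\end{description}
We say that $M$ \bfe{simulates} $M'$ if such a map exists. The first condition says
that each agent can decode his own mailbox. The second says that his real mailbox
tells him no more about the decoded state than his decoded mailbox does.

These two conditions are forced if knowledge is to be preserved. Indeed, they hold
iff
\[
\delta^{-1}(K_iX)=K_i\,\delta^{-1}(X)
\]
for all agents $i$ and all propositions $X$ of $M'$. The equation follows at once
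from the conditions. For the converse, take for $X$ the $\sim_i$-class of
$\delta(s)$ to get (forth), and the complement of $\{t'\}$ to get (back). By
iteration both conditions also hold for $\sim_G$, so $\delta^{-1}$ commutes with
every $C_G$. Thus a simulation preserves the truth of all epistemic formulas, once
each atom is interpreted by its preimage.

\section{Which features can be simulated}\label{sec:main}

Let $R$ be a relation between types of $M$ and types of $M'$ that relates only
types with equal audiences. For a type $\rho$ of $M$ and a type $\tau'$ of $M'$ we
write $\rho\lhd_R\tau'$ if for every forward $\sigma$ of $\rho$ there is a forward
$\sigma'$ of $\tau'$, with the same sender, such that $\sigma R\sigma'$.

We call $R$ a \bfe{cover} if $\tau R\tau'$ implies the following.
\begin{description}
\item[C1] $\tau\lhd_R\tau'$.
\item[C2] For every forward $\sigma'$ of $\tau'$ and every agent
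$i\notin A(\sigma')$ there is a chain
\[
\tau\to\rho_1\to\dots\to\rho_r\to\sigma\qquad(r\geq0)
\]
such that $\sigma R\sigma'$, the types $\sigma$ and $\sigma'$ have the same sender,
and each $\rho_a$ satisfies $A(\rho_a)\subseteq A(\tau')\setminus\{i\}$ and
$\rho_a\lhd_R\tau'$.
\end{description}
A union of covers is a cover, so there is a greatest one. We say that $\tau$
\bfe{covers} $\tau'$ if the greatest cover relates them.

Condition \textbf{C1} says that whatever can be done with the real email can be
done with the simulated one. Condition \textbf{C2} says that each forward of the
simulated email can be carried out behind the back of any given agent who is not
meant to see it. On the way the email may be relayed within its own audience.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\Ag$ be infinite. Assume that $M$ has no controlled type, or that $M'$ has no
controlled initial type. Then $M$ simulates $M'$ iff
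\begin{enumerate}[(i)]
\item every live initial type of $M'$ is covered by a type of $M$, and
\item every sealed initial type of $M'$ has the same audience as some type of $M$.
\end{enumerate}
The two conditions are sufficient also without the assumption on controlled types.
\end{theorem}

The relays in \textbf{C2} do make a difference.

\begin{example}
Add to $\sys{Plain}$ an initial mode $g$ with $\capa(g)=\infty$,
$\Snd(g)=\emptyset$ and $\Rcv(g)=\{p\}$. If $|G|\geq3$, then $(g,j,G)$ covers the
type $(p,j,G)$ of $\sys{Plain}$, although $j$ may forward only the latter. To see
this, add these pairs to the identity relation on the types of mode $p$. The only
case to check is \textbf{C2} for a forward by $j$ that is to be hidden from $i$.
Choose a recipient $h\neq i$ and let him first return the email to $j$, that is,
take $\rho_1=(p,h,\{h,j\})$. With a single recipient, as in a blind copy, this
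detour is not available.
\end{example}

We can now say exactly what ordinary email can do.

\begin{corollary}\label{cor:plain}
$\sys{Plain}$ simulates $M'$ iff for every mode $q$ of $M'$ that is reachable in
zero or more steps from a live initial mode, both $\Snd(q)$ and $\Rcv(q)$ contain a
mode of capacity $\infty$.
\end{corollary}
\begin{proof}
$\sys{Plain}$ has no controlled type, and it satisfies $(ii)$ for every $M'$. If
the stated condition holds, relate every type of such a mode $q$ to every type of
$\sys{Plain}$ with the same audience. This is a cover, with $r=0$ in \textbf{C2}.

Conversely, by \textbf{C2} every forward of a covered type is covered. So each such
mode $q$ has a covered type. By \textbf{C1} its sender and its recipients can
forward it to arbitrarily many agents. As there are finitely many modes, the
condition follows.
\end{proof}

So $\sys{Plain}$ simulates $\sys{Sealed}$. It simulates none of $\sys{Bcc}$,
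$\sys{Author}$, $\sys{Cap}_r$ and $\sys{Hop}_d$ for $d\geq1$.

\begin{corollary}\label{cor:order}
\mbox{}
\begin{enumerate}[(i)]
\item Neither of $\sys{Plain}$ and $\sys{Bcc}$ simulates the other.
\item For $d,d'\geq1$, $\sys{Hop}_d$ simulates $\sys{Hop}_{d'}$ iff $d'\leq d$. A
system that simulates $\sys{Hop}_d$ has more than $d$ modes. Hence no mail system
simulates all mail systems.
\item Every finite partial order embeds into the simulation preorder.
\end{enumerate}
\end{corollary}
\begin{proof}
$(i)$ One half is in Corollary~\ref{cor:plain}. Suppose $\sys{Bcc}$ simulates
$\sys{Plain}$. Then some type of $\sys{Bcc}$ covers a type of $\sys{Plain}$. If it
is open, then by \textbf{C1} its blind forwards cover types of $\sys{Plain}$, too.
So some $\tau=(\mathit{blind},j,\{i,j\})$ covers a type $\tau'$ of $\sys{Plain}$.
Apply \textbf{C2} to $i$ and to a forward of $\tau'$ by $j$ to a third agent. No
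audience fits into $\{j\}$, so $r=0$. Then $j$ can forward $\tau$, which is false.

$(ii)$ Let the depth of a type be the supremum of the lengths of the $\to$-chains
starting from it. It depends only on the mode, and it is either infinite or less
than the number of modes. Suppose $\tau$ covers $\tau'$. By \textbf{C1} each chain
from $\tau$ is matched by an equally long chain from $\tau'$. By \textbf{C2} each
chain from $\tau'$ is matched by a chain from $\tau$ that is at least as long. So
the depths are equal. The initial types of $\sys{Hop}_d$ have depth $d$ and are not
controlled, so a system that simulates it has a mode of depth $d$. For $d'\leq d$
the identity on the types of $\sys{Hop}_{d'}$ is a cover.

$(iii)$ By \textbf{C1} and \textbf{C2}, a type of $\sys{Cap}_r$ covers a type of
$\sys{Cap}_{r'}$ only if $r=r'$. For a finite non-empty set $S$ of positive
integers let $M_S$ be the disjoint union of the systems $\sys{Cap}_r$, $r\in S$.
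Then $M_S$ simulates $M_{S'}$ iff $S'\subseteq S$. Every finite partial order
embeds into the inclusion order of such sets.
\end{proof}

Part $(i)$ shows that adding a feature can also take something away. Once blind
copies are possible, no reading of the exchanges restores the knowledge that the
agents would have without them.

\section{Proof of the Main Theorem}\label{sec:proof}

Throughout, $x,y,z$ are emails of $M$ and $c,d,e$ are emails of $M'$.

\subsection{Sufficiency}

Assume $(i)$ and $(ii)$, and let $R$ be the greatest cover.

First note that every type $(q,i,G)$ of $M$ is the type of an email all of whose
prefixes have their audiences inside $G$. Indeed, take a path of modes from an
initial mode to $q$, and an agent $i'\in G\setminus\{i\}$. Give every proper prefix
the audience $\{i,i'\}$. Then choose the senders backwards from $i$, keeping the
sender at $\Snd$-steps and exchanging $i$ and $i'$ at $\Rcv$-steps.

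For each live root $e$ of $M'$ choose such an email $x_e$ with
$\tp(x_e)\,R\,\tp(e)$. For each sealed root $e$ choose infinitely many such emails
$x_{e,0},x_{e,1},\dots$ with audience $A(e)$. By varying the first note we arrange
that no two chosen emails have a common prefix.

We now give each $x_e$ and each of its descendants $z$ a label $\lambda(z)$, which
is an email of $M'$. We also declare $z$ to be either \emph{active} or a
\emph{relay}, so that
\begin{itemize}
\item if $z$ is active, then $\tp(z)\,R\,\tp(\lambda(z))$,
\item if $z$ is a relay, then $A(z)\subseteq A(\lambda(z))$ and
$\tp(z)\lhd_R\tp(\lambda(z))$.
\end{itemize}
By \textbf{C1} the two properties of relays also hold for active emails.

The email $x_e$ is active and has label $e$. Suppose $z$ has label $d$, and let
$\sigma$ be a forward of $\tp(z)$. A forward of $z$ of type $\sigma$ has the
following options.
\begin{itemize}
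\item It may be active with label $c$, for any forward $c$ of $d$ such that
$\sigma\,R\,\tp(c)$.
\item It may be a relay with label $d$, provided $A(\sigma)\subseteq A(d)$ and
$\sigma\lhd_R\tp(d)$.
\end{itemize}
There is at least one option, since $\tp(z)\lhd_R\tp(d)$, and there are at most
countably many. As $z$ has infinitely many forwards of type $\sigma$, we can assign
one option to each of them so that every option is used.

Define
\begin{align*}
\delta(s):={}&\{\lambda(z)\mid z\in s\text{ has a label}\}\\
&\cup\{e\mid e\text{ is a sealed root and $x_{e,a}\in s$ for an odd number of }a\}.
\end{align*}
The prefixes of $\lambda(z)$ are exactly the labels of the active prefixes of $z$.
So $\delta(s)$ is a state, and each label in it is the label of an active email of
$s$. An active email has the same audience as its label, and $A(x_{e,a})=A(e)$.
Hence $s|i$ determines $\delta(s)|i$, which proves (forth).

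To prove (back), let $t'\sim_i\delta(s)$. Start from $t:=\dn(s|i)$, so that
$t\sim_i s$. Each label in $\delta(t)$ is a prefix of $\lambda(z)$ for some
$z\in s|i$. For such $z$ we have $i\in A(\lambda(z))$, so $\lambda(z)\in t'$. Thus
all labels in $\delta(t)$ belong to $t'$. By (forth), every email in which
$\delta(t)$ and $t'$ differ has an audience that misses $i$. We remove these
finitely many differences by adding to $t$ emails whose audiences miss $i$.

First consider the emails $c\in t'\setminus\delta(t)$ other than sealed roots, in
order of length. If $c$ is a root, add $\dn x_c$. Otherwise the parent $d$ of $c$
is already the label of an active $z\in t$. Apply \textbf{C2} to the pair
$(\tp(z),\tp(d))$, the forward $\tp(c)$ and the agent $i$. Since every option is
used, the resulting chain is realized by successive forwards of $z$, namely $r$
relays with label $d$ followed by an active email with label $c$. Add these. In
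both cases $\delta(t)$ grows by exactly $c$.

Next, for each sealed root $e$ in which $\delta(t)$ and $t'$ differ, add
$\dn x_{e,a}$ for some $x_{e,a}\notin t$. This changes $\delta(t)$ exactly at $e$.
In the end $\delta(t)=t'$ and $t\sim_i s$.

Finally, $\delta(\emptyset)=\emptyset$, and every state $t'$ of $M'$ satisfies
$t'\sim_i\emptyset$ for a fresh $i$. So (back) shows that $\delta$ is onto.

\subsection{Necessity}

Fix a simulation $\delta$ of $M'$ by $M$. For an email $e$ of $M'$ let
\[
[e]:=\{s\mid e\in\delta(s)\}.
\]
As $\delta$ is onto, $[e]$ contains some states of $M$ but not all. The first step
is to show that tricks like that of Example~\ref{exa:parity} work only for sealed
emails.

\begin{lemma}\label{lem:basic}
\mbox{}
\begin{enumerate}[(i)]
\item Whether $s\in[e]$ depends only on $s|A(e)$. In particular, if $s$ and
$s\cup\{y\}$ are states, their images differ only in emails whose audience is
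included in $A(y)$.
\item $s\in C_G[e]$ iff $\delta(s)$ contains some $d\geq e$ with $G\subseteq A(d)$.
\item If $e$ is live, $s\in[e]$ and $s\subseteq t$, then $t\in[e]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts $(i)$ and $(ii)$ follow from Lemma~\ref{lem:ck}, because $\delta$ preserves
$\sim_G$ and $\delta^{-1}$ commutes with $C_G$.

$(iii)$ Let $G=A(e)$. Let $j\in G$ be an agent who may forward $e$, and let
$i\in G\setminus\{j\}$. Take $k\notin G$ fresh for $t$, and a forward $c$ of $e$
with audience $\{j,k\}$. Then $\delta(s)\cup\{c\}\sim_i\delta(s)$, so by (back)
there is $u\sim_i s$ with $c\in\delta(u)$.

Since $k$ is fresh for $t$, we have $u\cup t\sim_k u$. So $\delta(u\cup t)$
contains $c$, and hence $e$. On the other hand $u|G=s|G\subseteq t$, so
$(u\cup t)|G=t|G$. By $(i)$, $t\in[e]$.
\end{proof}

A \bfe{witness} of a live email $e$ is an inclusion-minimal state in $[e]$. Every
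state in $[e]$ includes a witness. By Lemma~\ref{lem:basic}$(iii)$, witnesses are
non-empty.

\begin{lemma}\label{lem:witness}
Let $w$ be a witness of a live email $e$, and let $G=A(e)$.
\begin{enumerate}[(i)]
\item If $v\in[e]$ and $v|G\subseteq w$, then $w\subseteq v$.
\item Every maximal email of $w$ is live, and its audience includes $G$.
\item Every live email of $\delta(w)$ is a prefix of $e$.
\item If $w=\dn x$, then $A(x)=G$, and $A(d)\subseteq G$ for every
$d\in\delta(w)$ with $d\geq e$.
\end{enumerate}
\end{lemma}
\begin{proof}
$(i)$ By Lemma~\ref{lem:basic}$(i)$ the state $\dn(v|G)$ is in $[e]$. It is
included in $w$, so it equals $w$.

For the other parts we let $e$ be forwarded to a new agent. Take $k$ fresh for $w$
and $\delta(w)$, a forward $c$ of $e$ with audience $\{j,k\}$, and
$i\in G\setminus\{j\}$. By (back) there is $u\sim_i w$ with
$\delta(u)=\delta(w)\cup\{c\}$. Then $u\in K_k[e]$, so $\dn(u|k)\in[e]$. Since
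$u|G=w|G$, part $(i)$ gives
\begin{equation}\label{eq:k}
w\subseteq\dn(u|k).
\end{equation}
So every state $\sim_k$-equivalent to $u$ includes $w$.

$(ii)$ The proof of $(i)$, applied to $v=w$, gives $w=\dn(w|G)$. This proves the
claim about audiences. By (\ref{eq:k}) and the freshness of $k$, every email of $w$
has a descendant.

$(iii)$ Let $d\in\delta(w)$ be live. By (\ref{eq:k}) and
Lemma~\ref{lem:basic}$(iii)$ we have $u\in K_k[d]$. The only email of $\delta(u)$
with $k$ in its audience is $c$. So $d\leq c$ by Lemma~\ref{lem:basic}$(ii)$. As
$d\neq c$, we get $d\leq e$.

$(iv)$ Let $b\in A(x)$. Every state containing $x$ is in $K_b[e]$, so
$u\in K_kK_b[e]$ by (\ref{eq:k}). Since $\dn c\sim_k\delta(u)$, agent $b$ knows in
$\dn c$ that $e$ was sent. So $b\in A(e)\cup A(c)$. As $b\neq k$, we get $b\in G$.
Together with $(ii)$ this gives $A(x)=G$.

Now let $d\in\delta(w)$, $d\geq e$ and $b\in A(d)$. Then $w\in K_b[e]$, so
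$\dn(w|b)\in[e]$. By minimality $\dn(w|b)=\dn x$. Hence $b\in A(x)=G$.
\end{proof}

A witness could consist of several independent pieces, as in secret sharing. We
show next that this is possible only for controlled emails. Otherwise the pieces
could reach a new agent through different hands. He would then learn $e$ without
anybody having forwarded it to him.

\begin{lemma}\label{lem:atomic}
If a witness $w$ of a live email $e$ has at least two maximal emails, then these
emails and $e$ are all controlled.
\end{lemma}
\begin{proof}
In this proof `fresh' means fresh for $w$ and $\delta(w)$. Let $G=A(e)$. We use the
following observation, which applies in both systems.

\smallskip\noindent
$(*)$ Let $j$ be a non-fresh agent and $k$ a fresh one. Suppose an email of $w$ or
$\delta(w)$ has a descendant not sent by $j$. Then a chain of forwards starts from
it in which each email has a single recipient, these recipients are distinct and
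fresh, and the last email is sent to $k$ by an agent other than $j$.
\smallskip

To see this, take a shortest chain of forwards whose last email is not sent by $j$.
If it has length one, replace the recipients by $k$. Otherwise all earlier emails
are sent by $j$, and the last one by a recipient of its parent. Readdress each
earlier email to a single new agent, and let the last of these agents send the
final email to $k$.

No email of such a chain has an audience that includes $G$, because $G$ has at
least two members and none of them is fresh.

Let $x_1,\dots,x_r$ be the maximal emails of $w$. They are live. We claim that if
$a\neq b$ and $j$ may forward $x_b$, then every descendant of $x_a$ is sent by $j$.

Suppose not, and take a fresh $k$. By $(*)$ there is a chain from $x_a$ that ends
in an email $y_a$ with audience $\{j',k\}$, where $j'\neq j$. Let $y_b$ be a forward
of $x_b$ with audience $\{j,k\}$. For every other index $a'$ let $y_{a'}$ be a
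forward of $x_{a'}$ with the single recipient $k$. Put
$t:=\dn\{y_1,\dots,y_r\}$. Then $t|G=w|G$ and $t|k=\{y_1,\dots,y_r\}$.

As $w\subseteq\dn(t|k)$, we have $t\in K_k[e]$. So $\delta(t)$ contains some
$d\geq e$ with $k\in A(d)$. Let $h\neq k$ be another member of $A(d)$. Then
$t\in C_{\{h,k\}}[e]$, so $\dn(t|\{h,k\})\in[e]$. By Lemma~\ref{lem:witness}$(i)$
this state contains $x_a$ and $x_b$. Hence $h\in A(y_a)\cap A(y_b)=\{k\}$, a
contradiction.

Since $r\geq2$, the claim yields an agent $j$ who sends all descendants of all the
$x_a$. So the $x_a$ are controlled.

Suppose now that some descendant of $e$ is not sent by $j$. Take a chain from $e$
as in $(*)$, whose last email has audience $\{h,k\}$ with $h\neq j$. Adding this
chain to $\delta(w)$ gives a $\sim_G$-equivalent state. It equals $\delta(u)$ for
some $u\sim_G w$. Then $u\in C_{\{h,k\}}[e]$, so by Lemma~\ref{lem:witness}$(i)$ we
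have $w\subseteq\dn(u|\{h,k\})$.

Thus each $x_a$ has in $u$ a descendant whose audience contains $h$ and $k$. This
audience also contains the sender $j$. So $w\subseteq\dn(u|\{h,j,k\})$, and
$u\in C_{\{h,j,k\}}[e]$. By Lemma~\ref{lem:basic}$(ii)$ some email of $\delta(u)$
has the three distinct agents $h,j,k$ in its audience. But $k$ occurs in only one
audience in $\delta(u)$, namely $\{h,k\}$. So $e$ is controlled.
\end{proof}

The next lemma shows that a real forward to new agents has to be decoded as a
forward to the same agents.

\begin{lemma}\label{lem:forward}
Let $e$ be live and $\dn z\in[e]$. Let $y$ be a forward of $z$ whose recipients are
fresh for $\dn z$ and $\delta(\dn z)$. Then $\delta(\dn y)$ contains an email $c$
with the same sender and audience as $y$, such that
\begin{enumerate}[(i)]
\item the parent $d$ of $c$ satisfies $d\geq e$ and $d\in\delta(\dn z)$,
\item either $y$ and $c$ are both sealed, or both are live and $\dn y$ is a witness
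of $c$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $H=A(y)$. Every state containing $y$ is in $[e]$, and hence in $C_H[e]$. So
$\delta(\dn y)$ contains some $d'\geq e$ with $H\subseteq A(d')$.

If $y$ is live, then $d'$ can be chosen live. Indeed, take $k$ fresh for $\dn y$
and $\delta(\dn y)$, and a forward $y'$ of $y$ with audience $\{h,k\}$. Then
$\dn y'\in K_kC_H[e]$. So the state $\dn(\delta(\dn y')|k)$ contains some
$d'\geq e$ with $H\subseteq A(d')$. As $H\not\subseteq\{h,k\}$,
Lemma~\ref{lem:basic}$(i)$ gives $d'\in\delta(\dn y)$. Thus $k\notin A(d')$. So
$d'$ is a proper prefix of an email of $\delta(\dn y')|k$, and is live.

We have $e\in\delta(\dn z)$, and $d'\notin\delta(\dn z)$ by freshness. Let $c$ be
the first email on the chain from $e$ to $d'$ that is not in $\delta(\dn z)$. Then
$(i)$ holds, and $A(c)\subseteq H$ by Lemma~\ref{lem:basic}$(i)$. The sender of $c$
is in the audience of its parent, so he is not a recipient of $y$. Hence he is the
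sender of $y$.

If $c$ is sealed, then $c=d'$. So $A(c)=H$, and $y$ is sealed by the choice of
$d'$.

If $c$ is live, then $\dn y$ includes a witness $w$ of $c$. The audience of $c$
contains a recipient of $y$, who occurs in no other audience in $\dn y$. By
Lemma~\ref{lem:witness}$(ii)$ it follows that $w=\dn y$ and that $y$ is live. By
Lemma~\ref{lem:witness}$(iv)$, $A(c)=H$.
\end{proof}

We can now extract a cover from $\delta$. Let $R$ consist of the pairs
$(\tp(x),\tp(e))$ such that
\begin{itemize}
\item $x$ and $e$ are sealed and have the same audience, or
\item $e$ is live and $\dn x$ is a witness of $e$,
\end{itemize}
together with their images under all permutations of $\Ag$. By
Lemma~\ref{lem:witness}$(iv)$, related types have the same audience. Closure under
permutations has the following consequence.

\smallskip\noindent
$(**)$ If $(q,j,H_0)\,R\,(q',j,H_0)$, then $(q,j,H)\,R\,(q',j,H)$ for every group
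$H\ni j$ with $|H|=|H_0|$.

\begin{lemma}\label{lem:cover}
$R$ is a cover.
\end{lemma}
\begin{proof}
Conditions \textbf{C1} and \textbf{C2} are trivial for pairs of sealed types, and
they are invariant under permutations. So let $\dn x$ be a witness of a live $e$,
and let $G=A(x)=A(e)$.

Call $z\geq x$ \emph{quiet} if $\delta(\dn z)$ contains no live descendant of $e$.
We first show that $\tp(z)\lhd_R\tp(e)$ for every quiet $z$. Let $(q,j,H)$ be a
forward of $\tp(z)$. Let $y$ be a forward of $z$ by $j$, in mode $q$, to $|H|-1$
agents who are fresh for $\dn z$ and $\delta(\dn z)$. Take $c$ from
Lemma~\ref{lem:forward}. Its parent is live, so by quietness it is $e$. Moreover
$\tp(y)\,R\,\tp(c)$. Now $(**)$ supplies the required forward of $\tp(e)$ with
audience $H$.

By Lemma~\ref{lem:witness}$(iii)$, $x$ is quiet. This proves \textbf{C1}.

For \textbf{C2}, let $(q',j,H)$ be a forward of $\tp(e)$ and let $i\notin H$. We
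construct a chain for each $i\in G\setminus\{j\}$. This suffices, because the
audiences of the relays lie inside $G$, so any of these chains also serves for
$i\notin G$.

Let $c$ be a forward of $e$ by $j$, in mode $q'$, to $|H|-1$ agents who are fresh
for $\dn x$ and $\delta(\dn x)$. Put $H_0=A(c)$. By (back) there is a state $u$
with
\[
u\sim_i\dn x\qquad\text{and}\qquad\delta(u)=\delta(\dn x)\cup\{c\}.
\]

\emph{Step 1: $u$ contains some $y^*>x$ with $H_0\subseteq A(y^*)$, which is live if
$c$ is live.}
If $c$ is sealed, let $v=\dn(u|H_0)$. If $c$ is live, let $v\subseteq u$ be a
witness of $c$. In both cases $v\in[e]$ and $v|G\subseteq u|G\subseteq\dn x$. So
$x\in v$ by Lemma~\ref{lem:witness}$(i)$. Let $y^*\geq x$ be maximal in $v$. It has
the stated properties, in the second case by Lemma~\ref{lem:witness}$(ii)$, and it
differs from $x$ because $H_0\not\subseteq G$.

Follow the chain of forwards from $x$ towards $y^*$ up to the first email $y$ whose
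audience is not included in $G$. Write it as $x=z_0<z_1<\dots<z_r<y$.

\emph{Step 2: the $z_a$ can serve as relays.}
For $a\geq1$ we have $z_a\in u\setminus\dn x$, so
$A(z_a)\subseteq G\setminus\{i\}$. By Lemma~\ref{lem:basic}$(i)$, the states
$\delta(\dn z_a)$ and $\delta(\dn x)$ differ only in emails with audience inside
$G$. So the recipients of $c$ are fresh for $\dn z_a$ and $\delta(\dn z_a)$. By
Lemma~\ref{lem:basic}$(iii)$ each live email of $\delta(\dn z_a)$ is in
$\delta(u)$. It is not $c$, so it is in $\delta(\dn x)$. Hence $z_a$ is quiet, and
$\tp(z_a)\lhd_R\tp(e)$.

\emph{Step 3: $y$ is sent by $j$, and $\tp(y)\,R\,\tp(c)$.}
Since $x<y\in u$, we have $u\in C_{A(y)}[e]$. So $\delta(u)$ contains some
$d\geq e$ with $A(y)\subseteq A(d)$. As $A(y)\not\subseteq G$,
Lemma~\ref{lem:witness}$(iv)$ shows that $d\notin\delta(\dn x)$. Thus $d=c$ and
$A(y)\subseteq H_0$. The sender of $y$ lies in $G\cap H_0=\{j\}$, and its recipients
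are recipients of $c$.

If $y$ is sealed, then $y=y^*$. So $A(y)=H_0$, and $c$ is sealed by Step~1.

If $y$ is live, apply Lemma~\ref{lem:forward} to $z_r$ and $y$. It gives a live $c'$
with audience $A(y)$ of which $\dn y$ is a witness. Then $c'\in\delta(u)$ by
Lemma~\ref{lem:basic}$(iii)$, and $c'\notin\delta(\dn x)$ by freshness. So $c'=c$.

In both cases $\tp(y)\,R\,\tp(c)$. By $(**)$ we may replace $H_0$ by $H$ in the last
type of the chain $\tp(x)\to\tp(z_1)\to\dots\to\tp(z_r)\to\tp(y)$. The result is the
chain required by \textbf{C2}.
\end{proof}

To finish the proof of the Main Theorem, take an initial type of $M'$ and a root
$e$ of that type.

If $e$ is live, take a witness $w$ of $e$. By Lemma~\ref{lem:atomic} and the
assumption on controlled types, $w$ has a single maximal email $x$. By
Lemma~\ref{lem:cover}, $\tp(x)$ covers $\tp(e)$.

If $e$ is sealed, recall that membership in $[e]$ is not constant and depends only
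on $s|A(e)$. So some email of $M$ has an audience that includes $A(e)$. Its mode
then also has a type with audience exactly $A(e)$. \qed

\section{Deciding simulability}\label{sec:dec}

The definition of simulability quantifies over all maps between two infinite sets.
The Main Theorem reduces it to a finite computation.

\begin{theorem}
Conditions $(i)$ and $(ii)$ of the Main Theorem can be checked in polynomial time,
when finite capacities are written in unary. So under the assumptions of that
theorem it is decidable whether $M$ simulates $M'$.
\end{theorem}
\begin{proof}
Let $R_0$ relate all types with equal audiences. Let $R_{a+1}$ consist of the pairs
of $R_a$ that satisfy \textbf{C1} and \textbf{C2} with respect to $R_a$. Every cover
is included in every $R_a$. So if $R_{a+1}=R_a$, then $R_a$ is the greatest cover.

Let $N\geq6$ be least such that $N-1$ exceeds all finite capacities of both
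systems. The \emph{profile} of a pair of types with audience $G$ consists of their
modes, the number $\min(|G|,N)$, and the information whether their senders
coincide. There are polynomially many profiles. We show by induction that
membership in $R_a$ depends only on the profile, and that $R_{a+1}$ can be computed
from $R_a$ in polynomial time.

The statement $\rho\lhd_{R_a}\tau'$ says the following. For each $j\in A(\rho)$,
each mode in which $j$ may forward $\rho$, and each audience size permitted in that
mode, some mode in which $j$ may forward $\tau'$ completes these data to a profile
of $R_a$ with equal senders. Only sizes up to $N$ need to be examined, and $j$
matters only through his roles in $\rho$ and $\tau'$. This settles \textbf{C1}.

In \textbf{C2} let $G=A(\tau')$. The forward $\sigma'$ matters only through its
mode, its sender $j$ and its size truncated at $N$. It suffices to consider
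$i\in G\setminus\{j\}$, and each such $i$ is missed by some audience of that size.
We may shrink the audience of each relay to two agents: its sender and the next
sender, or its sender and any recipient if the two senders coincide. All
requirements are preserved.

The members of $G$ other than $i$, $j$ and the senders of $\tau$ and $\tau'$ all
have the same roles. Two of them suffice to replay any such chain, because each
step only has to choose a recipient different from the current sender. So the
existence of a chain is a reachability problem among types over at most six agents,
and its answer is the same for all $|G|\geq6$.

Hence the sequence $R_a$ stabilizes after polynomially many steps. Conditions $(i)$
and $(ii)$ are then read off from the profiles and the capacities.
\end{proof}

\section{Analysis of BCC in the original model}\label{sec:bcc}

The model of \cite{SA13} differs from the system $\sys{Bcc}$ in some details. For
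instance, it allows messages to oneself and it keeps track of who holds which
notes. More importantly, it has finitely many agents, so the proof of
Lemma~\ref{lem:basic}$(iii)$ is not available. We therefore treat it by a direct
argument.

We recall the definitions. Let $\Ag=\{1,\dots,n\}$. A message is either
$\mathit{send}(i,l,G)$, by which $i$ sends the note $l$ to $G$, or
$\mathit{fwd}(i,l.m,G)$, by which he forwards the message $m$ with the note $l$
added. An email $m_B$ is a message with a set $B$ of BCC recipients, who are neither
its sender nor its regular recipients. A state is a pair $(E,L)$. Here $E$ is a
finite set of emails, at most one for each message, and $L$ gives each agent $i$ a
set $L_i$ of initial notes.

A state is legal if $E$ can be ordered so that each agent forwards only messages in
which he took part earlier, and writes only notes that he held initially or that
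occur in an email he received earlier. Agent $i$ observes $L_i$, the messages in
which he takes part, and the BCC sets of his own emails. This defines $\sim_i$. The
atom $j\blacktriangleleft m$ says that $m$ was sent and $j$ took part in it,
possibly as a BCC recipient.

Let $\mathcal B$ be the model of all legal states, and $\mathcal P$ its restriction
to the states in which all BCC sets are empty. Simulations between them are defined
as in Section~\ref{sec:sim}. We write $\hat K_i$ for $\neg K_i\neg$.

\begin{theorem}\label{thm:law}
Let $n\geq3$, let $i,j,k$ be distinct agents, and let $\psi:=C_{\{i,j\}}p$ for an
atom $p$. The formula
\[
C_{\{i,j\}}\hat K_i\,C_{\{j,k\}}\psi\ \rightarrow\ \hat K_jK_k\psi
\]
is true in every state of $\mathcal P$, whatever set of states interprets $p$. It is
false in some state of $\mathcal B$ when $p$ is $j\blacktriangleleft m$ for a
suitable $m$. Hence there is no simulation of $\mathcal B$ by $\mathcal P$.
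\end{theorem}

Informally, the formula concerns a fact shared by $i$ and $j$. It says that if $j$
can always prove this fact to $k$ behind the back of $i$, then it can also be proved
to $k$ behind the back of $j$.

\begin{proof}
For a state $s$ of $\mathcal P$ let $s|ij$ be the set of its messages in which both
$i$ and $j$ take part, and define $s|jk$ similarly. We claim that
$s\sim_{\{i,j\}}t$ iff $s|ij=t|ij$, and likewise for $\{j,k\}$. One direction is
clear. For the other, note that enlarging one set $L_a$ preserves legality and is
invisible to $i$ or to $j$. So we may assume that in both states every agent holds
all notes occurring in either. Then the proof of Lemma~\ref{lem:ck} applies. In
particular, the truth of $\psi$ in $s$ depends only on $s|ij$.

Note also that a participant of a message can always legally forward it, by adding
once more the note written in that message.

Suppose a state $s$ of $\mathcal P$ satisfies the antecedent. Obtain $s'$ from $s$
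by letting $k$ forward every message of $s|jk$ to $i$. Then $s'|ij=s|ij$. So there
is $t\sim_i s'$ that satisfies $C_{\{j,k\}}\psi$. The state $t$ contains these
forwards, and hence their originals. Thus
\[
t|ij=s|ij\qquad\text{and}\qquad s|jk\subseteq t|jk .
\]
Obtain $u$ from $s$ by letting $i$ forward every message of $s|ij$ to $k$. Then
$u\sim_j s$. We show that $u$ satisfies $K_k\psi$. Let $v\sim_k u$. Then
\[
s|ij\subseteq v|ij\qquad\text{and}\qquad v|jk=s|jk .
\]
Form $w$ by adding to $v$ the messages of $t|jk$ and all messages nested in them,
and by giving every agent all notes that occur. This state is legal, and all added
messages belong to $t$. The displayed relations give $w|jk=t|jk$ and $w|ij=v|ij$.
By the first equation $w$ satisfies $\psi$. By the second, so does $v$.

Now consider $\mathcal B$. Let $m=\mathit{send}(i,l,\{k\})$, and let $s$ be a state
with $l\in L_i$ whose only email is $m_{\{j\}}$. Let $p$ be
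$j\blacktriangleleft m$. Both $i$ and $j$ observe whether $p$ holds, so $\psi$ is
equivalent to $p$.

Every state $\sim_{\{i,j\}}$-equivalent to $s$ satisfies $p$. To such a state we can
add the message $\mathit{fwd}(j,l.m,\{k\})$ without BCC recipients, unless it is
already present. Agent $i$ does not notice this. The added message is common
knowledge of $j$ and $k$, and by legality it implies $p$. So $s$ satisfies the
antecedent.

On the other hand, in every $u\sim_j s$ agent $j$ has sent nothing. Deleting him
from the BCC set of $m$ therefore leaves a legal state. Agent $k$ cannot distinguish
it from $u$, and $p$ fails in it. So $s$ does not satisfy $\hat K_jK_k\psi$.

Finally, given a simulation $\delta$, interpret $p$ in $\mathcal P$ by the preimage
of $j\blacktriangleleft m$. The formula would then fail in every state of
$\delta^{-1}(s)$, contrary to the first part.
\end{proof}

\section{Conclusions and future work}

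We asked when one form of email can be built from another, with no restriction on
the encoding. For an infinite population, and under the assumption on controlled
types, the answer can be read off from the forwarding rules. Unforwardable messages
come for free. A forwardable message can be simulated only by one that already has
the same forwarding rights, up to relays within its audience. The claim of
\cite{SA13} that BCC is a new feature holds in this strong sense, both for mail
systems and in the original model with at least three agents.

Two cases are left open. The first is that of two systems that both have
controlled types, an initial one in the case of the simulated system. There
Lemma~\ref{lem:atomic} permits an email to be split into shares, and we have shown
only that our conditions are sufficient. The second is a full classification for a
fixed finite number of agents. Theorem~\ref{thm:law} settles one instance of it. In
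general, an encoding could then exploit emails that involve every agent, so a
different criterion may be needed.

\end{document}
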